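# A Memory-Footprint Framework for Approximability Analysis of Offline Paging with a Shared Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicore machines run many programs against one cache. For a single program with known requests, Belady's rule gives an optimal schedule. For several programs, minimizing the makespan is NP-hard, and its approximability has been open outside restricted parameter ranges. We address this question with the lifetime memory footprint argument that Nie, Si and Zhou developed for LLM inference. We prove that the problem has no polynomial-time approximation scheme unless P = NP, and that it has a constant-factor approximation using no extra cache. We further give a randomized $(1+\varepsilon)$-approximation that uses a cache $3+\varepsilon$ times as large. It needs no extra cache when each program uses only a small fraction of the cache. The best earlier general guarantee known to us, for $p$ processors, was $O(\log p)$ with a cache larger by a constant factor.

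## 1 Introduction

Deciding which pages to keep in fast memory is one of the oldest problems in computer systems. Its offline version for one processor was solved by Belady (1966): evict the page whose next request is furthest away. Today a cache is usually shared by many processors, and no comparable solution is known.

In *parallel paging*, each of $p$ processors has its own request sequence, and a miss takes longer than a hit. A processor that receives more cache runs faster, which changes the requests it competes with later. Hassidim (2010) proved that the offline problem is NP-hard and gave an approximation scheme for a restricted range of parameters. To our knowledge, it has remained open whether the general problem has an approximation scheme, or even a constant-factor approximation.

Our starting point is the stability analysis of LLM inference by Nie, Si and Zhou (2026). They summarize a request's growing key-value cache by its *lifetime footprint*, the memory it occupies summed over time. The outstanding footprint falls in each slot by the memory in use. Under a large backlog, a work-conserving policy keeps that amount within one request's size of capacity.

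A processor that fills a cache one page at a time behaves much like such a request, but three obstacles arise. Its memory trajectory must be chosen from exponentially many candidates. Swapping it out is costly, because its pages must be loaded again. Finally, it may need the entire cache. Our contributions address these obstacles:

1. **Modeling.** We describe a schedule by the footprints of its processors in a few time windows, and show that nearly optimal footprints can be computed in polynomial time.
2. **Approximability.** We rule out an approximation scheme and give a 53-approximation with no extra cache. Unless P = NP, the best achievable ratio is therefore a constant strictly above one.
3. **Near-optimality with headroom.** We obtain ratio $1+\varepsilon$ when processors are small relative to the cache, and on all instances when the cache is enlarged by a factor $3+\varepsilon$.

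Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results with proof sketches, and Section 5 discusses their limits. Complete proofs are in Appendix A.

## 2 Literature Review

**Parallel Paging.** As in Hassidim (2010), our scheduler may leave a processor idle. López-Ortiz and Salinger (2012) study a model without idling and prove hardness for objectives that count faults; see also Kamali and Xu (2020). Agrawal et al. (2021, 2022) show that the deterministic online ratio with constant cache augmentation is $\Theta(\log p)$, for both mean completion time and makespan. Their makespan bound is also the best general offline guarantee that we know.

**Memory–Time Area.** The space-time product is a classical measure of memory use (Denning, 1980), which Budzinski et al. (1981) minimize for a single program. It is central to the work of Agrawal et al., whose rectangular memory "boxes" we also use. Feng, Yang and Zhang (2026) use area bounds in LLM scheduling. From Nie et al. we take the accounting of a time-varying footprint, the outstanding-footprint potential, and the large-memory regime.

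**Algorithmic Tools.** Belady's rule extends to changing capacities (Peserico, 2013; Bender et al., 2014), and our Lemma A.2 is a dominance argument in the style of Cao et al. (1995). We also use list scheduling (Graham, 1966), random delays (Leighton, Maggs and Rao, 1994) and configuration rounding (Fernandez de la Vega and Lueker, 1981). Our reduction passes through shuffles of words, whose exact hardness is classical (Warmuth and Haussler, 1984).

Our setting differs from the online work in two respects. First, we cannot always spend extra cache to absorb rounding. Second, rectangular boxes waste a constant fraction of the area, so ratio $1+\varepsilon$ requires following the actual trajectories.

## 3 Model

There are $p$ processors and a cache of $k\ge p$ cells, initially empty. Each cell holds one page. Each processor has a known, nonempty request sequence, and different processors use disjoint pages. There are $n$ requests in total. We assume $k\le n$, since otherwise all pages fit.

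**Request Processing.** Time is slotted. In each slot a processor idles, serves its next request if that page is cached, or works on loading one of its pages. A load takes $\ell\ge1$ consecutive slots and occupies a cell from its first slot. Evictions are free. We assume that no page is evicted during a load by its processor, since it could be evicted before that load.

The usual model permits only *demand* loads, each immediately followed by service of the loaded page. A hit then takes one slot and a miss takes $\ell+1$. Lemma A.1 shows that the two models are equivalent.

**Objective.** The makespan is the last slot in which a request is served. OPT is its minimum using $k$ cells. Polynomial time means polynomial in $n$ and $\ell$, for fixed accuracy parameters. Since $\mathrm{OPT}\le(\ell+1)n$, an algorithm can try every value of OPT.

**Plans and Footprints.** A *plan* is a schedule for one processor on a segment of its requests, starting from an empty cache. Its *profile* $m(t)$ is the number of cells it occupies in slot $t$, and is zero outside the plan. Its *peak* is $\max_t m(t)$, and its *footprint* is
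$$g=\sum_t m(t).$$
The profile rises only when a load starts, by at most one, and is constant during a load. For a plan of length $T$, therefore,
$$\text{total rise of }m\le T/\ell,\qquad \text{total rise of }m^2\le 2g/\ell. \tag{1}$$
The total falls equal the total rises.

**Cuts and Pauses.** To *cut* a plan before slot $t$, put $x=m(t)$. The first part ends at slot $t-1$, omitting any unfinished load. The second part begins with a *warm-up* that loads these $x$ pages. It then continues as before, idling in place of a load already done by the warm-up. The warm-up takes $\ell x$ slots and has footprint at most $\ell x^2$.

A schedule can also be *paused* without extra cells. All pages stay in place, and loads in progress simply finish early.

## 4 The Approximability and Inapproximability Results

The plans in an optimal schedule have lengths at most OPT and total footprint at most $k\cdot\mathrm{OPT}$. We determine what can be recovered from such constraints in three steps:

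1. With $k$ cells, a constant loss is unavoidable (Theorem 4.1).
2. With $k$ cells, a constant loss suffices (Theorem 4.2).
3. With enough headroom, the loss is arbitrarily small (Theorem 4.3).

**Theorem 4.1.** *There is an absolute constant $\sigma>0$ such that, unless P = NP, no polynomial-time algorithm always achieves makespan at most $(1+\sigma)\mathrm{OPT}$. This holds even if the algorithm may use $k+k^{1-\kappa}$ cells, for any fixed $\kappa>0$.*

The reduction encodes letters as oscillating working sets. Two encoded letters can run together at full speed only if they are equal. A nearly optimal schedule must then solve a matching problem.

**Theorem 4.2.** *A deterministic polynomial-time algorithm achieves makespan at most $53\,\mathrm{OPT}$ using $k$ cells.*

*Proof Sketch.* We cut each optimal plan whenever reloading its pages would take a small fraction of the time since the previous cut. Each resulting piece is approximated by a profile with constantly many steps. Dynamic programming then finds plans of nearly optimal length and total footprint.

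To combine the plans, we divide them into boxes and track the outstanding area $V(t)$. If a small box cannot be admitted, $V$ falls at rate above $k/2$. A large box runs alone, and its footprint pays for reloading the other processors. In every other slot, all unfinished processors advance. ∎

**Theorem 4.3.** *For every $\varepsilon>0$ there are $\delta>0$ and randomized polynomial-time algorithms that always return a feasible schedule, have expected makespan at most $(1+\varepsilon)\mathrm{OPT}$, and use:*

*(a) $k$ cells, provided some optimal schedule has all peaks at most $\delta k$;*

*(b) at most $(3+\varepsilon)k$ cells, on every instance.*

*Proof Sketch.* We match the optimal footprints in constantly many windows and delay each processor randomly. When peaks are small, occupancy concentrates around its local average. The rare overflows are repaired by the algorithm behind Theorem 4.2.

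For (b), we use three cache regions. The first serves the constantly many processors with large total footprint. The second serves the low-memory portions of the other processors. The third serves their high-memory portions, which are rare enough to wait and be batched. ∎

Part (a) applies whenever each sequence has at most $\delta k$ distinct pages. This is the counterpart of the large-memory regime of Nie et al., with swapping now charged at its full cost.

## 5 Conclusion and Discussion

Footprints suffice to approximate offline parallel paging within a constant factor, and within $1+\varepsilon$ when processors are small. The hardness proof identifies what they miss: two processors may fit together only because their profiles are exactly complementary.

**Scope and extensions.** We have not determined the best constant between $1+\sigma$ and 53, or whether $(1+\varepsilon)k$ cells suffice in Theorem 4.3(b). The running times have large exponents, and we report no experiments. Our results assume disjoint pages and permit idling. Shared pages would require a different accounting, since footprints would no longer add.

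## Impact Statement

This work is theoretical. It clarifies how accurately an optimal offline benchmark for shared-cache policies can be computed.

## Appendix A: Proofs of Theorems 4.1, 4.2 and 4.3

### A.1 Proof of Theorem 4.1

We use Petrank's (1994) theorem on bounded three-dimensional matching. An instance has $3\nu$ elements and $M$ triples, with each element in between one and three triples. For some constant $\theta>0$, it is NP-hard to distinguish instances with $\nu$ disjoint triples from those with at most $(1-\theta)\nu$. Note that $M\le3\nu$. Below, $o(1)$ refers to $\nu\to\infty$.

**Words.** The alphabet consists of the elements, in a fixed order, and a symbol $\#$. The word of a triple is $\#$ followed by its elements in order. The *text* has four parts:

1. $\nu$ copies of $\#$;
2. each element once, in order;
3. $M-\nu$ copies of $\#$;
4. each element, in order, repeated one fewer times than it occurs in the triples.

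The text has length $w=4M\le12\nu$, equal to the total length of the triple words. If a perfect matching exists, the text is an interleaving of those words: the matching supplies parts 1 and 2, and the other triples supply the rest.

**Request sequences.** Number the letters $1,\dots,a$ and put $N=2a$. For a constant integer $c$, set
$$u=N^c,\quad k=N^4u,\quad \ell=Nk,\quad P=N^2u\ell,\quad W=NP,\quad Q=N^3P.$$
Choose $c$ so that $u>k^{1-\kappa}$.

There is one processor for the text and one for each triple. A *plateau of height $y$* consists of $P$ requests cycling through the processor's pages $1,\dots,y$. Each occurrence of letter $j$ becomes $Q$ requests, alternating between plateaus of the following heights:

| Processor | First height | Second height |
|---|---|---|
| Text | $ju$ | $(N+1-j)u$ |
| Triple | $k-ju$ | $k-(N+1-j)u$ |

The instance has polynomial size. The text processor has $\Lambda=wQ$ requests, as do the triple processors together.

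**Completeness.** Follow the interleaving, running the text and the appropriate triple processor in lockstep. Their heights sum to $k$. Loading takes at most $\ell k=Q/N$ slots before each letter, and at most $\ell Nu=P/N$ slots between its plateaus. Thus $\mathrm{OPT}\le(1+2/N)\Lambda$.

**Soundness.** Put $\sigma_0=\theta/1300$. Suppose a schedule with fewer than $k+u$ cells has makespan at most $(1+\sigma_0)\Lambda$. Divide time into windows of $W$ slots.

A triple processor serving more than $2k$ requests in a window touches at least $k-Nu$ pages. It starts at most $W/\ell=k/N$ loads there, so it occupies $(1-o(1))k$ cells in the window's first slot. Hence there is at most one such processor, which we call the *leader*. The other triple processors together serve at most $2kM=o(W)$ requests in the window.

Call a window *good* if the text processor and the leader each serve at least $0.9W$ requests, all from a single letter occurrence. Across all windows, the text processor fails to serve in at most $\sigma_0\Lambda+W$ slots. The corresponding number for the leaders is at most $(\sigma_0+o(1))\Lambda$. Letter boundaries spoil at most $2w=o(\Lambda/W)$ windows. Thus the bad windows have total length at most
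$$(20\sigma_0+o(1))\Lambda. \tag{2}$$

*In a good window the two letters are equal.* Call a served request *fluent* if it and the next $k-1$ requests lie in one plateau and are served in this window with no load between them. While serving a fluent request, a processor holds every page of that plateau. Each of the two processors has at most $k(W/\ell+N+2)=o(W)$ non-fluent requests in the window. Both therefore serve fluent requests in at least $(0.8-o(1))W$ common slots.

Each processor spends at least $(0.45-o(1))W$ slots serving each of its two heights. Hence each of the four heights occurs in some common slot. Let the text letter be $j$ and the leader's letter be $j'$.

- If $j<j'$, the text's second height plus either height of the leader is at least $k+u$.
- If $j>j'$, the leader's first height plus either text height is at least $k+u$.

Both cases are impossible, which proves the claim.

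Put $\rho=21\sigma_0w$. By (2), for large $\nu$, at most $\rho Q$ text requests are served in bad windows. Also, at most $\rho Q$ triple requests are served other than by the leader of a good window.

Let $t^*$ be the slot in which the text finishes part 2. Let $\mathcal C$ be the set of triples that have finished $\#$ by then. A good window with letter $\#$ that begins by $t^*$ has the text in part 1. Such windows have total length at most $\nu Q+\sigma_0\Lambda+W$. Consequently,
$$|\mathcal C|\,Q\le\nu Q+\sigma_0\Lambda+W+\rho Q\le(\nu+2\rho)Q.$$

All but at most $\rho$ letters of part 2 have a request served in a good window. The leader of that window contains the element and has already finished $\#$. So $\mathcal C$ covers at least $3\nu-\rho$ elements.

Scan $\mathcal C$ and discard every triple meeting an earlier one. A discarded triple contributes at most two new elements. The number of remaining triples, which are disjoint, is therefore at least
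$$3\nu-\rho-2|\mathcal C|\ge\nu-5\rho>(1-\theta)\nu.$$
The theorem follows with $\sigma=\sigma_0/2$. ∎

### A.2 Computing plans

**Lemma A.1.** *Any plan can be converted in polynomial time into a demand plan that finishes no later and has a pointwise no larger profile.*

*Proof.* Delete every load whose page is not served before it is evicted or the plan ends. Suppose a page $x$ is loaded in slots $t+1,\dots,t+\ell$ and next served in slot $t'>t+\ell+1$. Move the intervening activity $\ell$ slots earlier, without $x$ in the cache. Load $x$ in slots $t'-\ell,\dots,t'-1$, holding only the pages held in slot $t'$.

In a shifted slot $v$, the new occupancy is $m(v+\ell)-1\le m(v)$, because at most one load starts in $\ell$ consecutive slots. In a slot $v$ of the moved load, it is $m(t')\le m(v)$, because no load originally started in $(v,t']$. Existing demand loads remain demand loads, so at most $n$ such moves suffice. ∎

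A *step* is a tuple $(r,c,f,d)$ with $d\ge r+\ell f$. It asks a processor to serve its next $r$ requests in $d$ slots, using at most $c$ cells and $f$ loads. A plan *conforms* to a list of steps if it performs them consecutively, with no load crossing a step boundary.

**Lemma A.2.** *If some plan conforms to a given list, one can be found in polynomial time.*

*Proof.* Rank pages by their next request. In each step, the greedy plan $\mathsf G$ acts as follows.

1. It evicts down to at most $c$ pages, keeping those needed soonest.
2. It serves the $r$ requests. On a miss with $c$ cells occupied, it evicts the page needed latest.
3. While the step has loads left, it loads the missing page needed soonest. It uses a free cell if there is one, and otherwise replaces the page needed latest, provided that page is needed later. If no such move exists, it stops.

Let $\mathsf O$ be a conforming plan. Give each plan a load counter, padded at the end of each step to the sum of the allowances $f$ so far. A page is *$z$-needed* if it occurs in an unserved request of index at most $z$. Let $\Phi(z)$ be the counter plus the number of missing $z$-needed pages. For $\mathsf O$, this quantity never decreases.

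Compare the plans at the following checkpoints: the start of each step after evictions, the instant before each service, and the end of each step. At corresponding checkpoints they have the same unserved requests and hold at most $c$ pages. We show inductively that the counter of $\mathsf G$ is at most that of $\mathsf O$, and that $\Phi_{\mathsf G}(z)\le\Phi_{\mathsf O}(z)$ for all $z$.

Just before request $i$ is served, $\Phi_{\mathsf G}(i)$ has not changed since the previous checkpoint. Both counters now equal the respective values $\Phi(i)$, which proves the counter inequality. In particular, $\mathsf G$ respects its allowances, and the counters agree at step boundaries.

Now suppose $\Phi_{\mathsf G}(z)$ has increased since the previous checkpoint. Then $\mathsf G$ evicted a $z$-needed page, loaded a page that was not $z$-needed, or padded its counter. By the greedy rules, it now either misses no $z$-needed page or holds $c$ pages that are all $z$-needed. It therefore misses no more such pages than $\mathsf O$. Adding the counter inequality completes the induction. ∎

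The *$q$-catalog* consists of the conforming greedy plans for all request segments and all lists of at most $q$ steps, up to a polynomial length bound. For fixed $q$ it has polynomial size.

**Lemma A.3.** *Consider a plan of length $T$, profile $m$ and footprint $g$. Each of the following replacements serves the same requests without increasing the peak.*

*(i) The plan can be replaced by a $q$-catalog plan of length $T$ whose profile is at most $m+2T/(\ell q)$.*

*(ii) For $0<\eta<1$ and $q\ge32/\eta^2$, it can be replaced by a concatenation of $q$-catalog plans. This inserts at most $\eta T$ slots, and the increases in occupancy, including the inserted slots, total at most $5\eta g$.*

*Proof.* (i) Divide time greedily into maximal intervals on which the maximum and minimum of $m$ differ by at most $2T/(\ell q)$. No boundary lies inside a load. By (1), the total variation is at most $2T/\ell$, so there are at most $q$ intervals. Make each interval a step with $c$ equal to its maximum occupancy, and apply Lemma A.2.

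(ii) Starting from the previous cut, cut after the least number $\tau\ge1$ of slots for which the next occupancy $x$ satisfies $\ell x\le\eta\tau$. Leave pieces consisting of one empty slot unchanged; no warm-up follows them.

In any other piece, slot $i+1$ has occupancy above $\eta i/\ell$ for $1\le i<\tau$. Its footprint $g'$ therefore satisfies
$$g'\ge\eta\tau^2/(4\ell),$$
which also holds for a single nonempty slot. The following warm-up takes at most $\eta\tau$ slots, and $\ell x^2\le4\eta g'$. Thus all warm-ups together add at most $\eta T$ slots and $4\eta g$ footprint.

The lengths $\tau'$ of these pieces, including their initial warm-ups, satisfy
$$\sum\tau'^2\le2\sum\tau^2+2\sum(\ell x)^2\le16\ell g/\eta.$$
Applying (i) to each piece adds at most $2\sum\tau'^2/(\ell q)\le\eta g$. ∎

**Lemma A.4.** *Fix $0<\eta<1$. Given $T$ and $h$, one can compute in polynomial time a list of candidates, each consisting of a complete plan of peak at most $h$ for every processor, with the following property. For every $k$-cell schedule of length at most $T$ with peaks at most $h$, some candidate has lengths at most $(1+\eta)T$, and its total footprint in every interval exceeds that of the schedule by at most $8\eta kT$.*

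*Proof.* Divide time into windows of $\lceil\eta T\rceil$ slots. Run a dynamic program that appends catalog plans of peak at most $h$, one processor after another. Its state records the current processor, its position, its elapsed time, and the total footprint so far in each window. There are constantly many windows, so there are polynomially many states. Output one candidate for every reachable final vector of footprints.

Apply Lemma A.3(ii) to the given schedule, and take the candidate with the resulting vector. Extending an interval to whole windows adds at most $2\eta T$ slots. Inserted slots postpone activity by at most $\eta T$. These two effects contribute at most $3\eta kT$, and the increases in occupancy contribute at most $5\eta kT$. ∎

### A.3 Proof of Theorem 4.2

**Lemma A.5.** *Plans for distinct processors with peaks at most $k$, lengths at most $T$ and total footprint $G$ can be combined in polynomial time into a $k$-cell schedule of length at most $4T+48G/k$.*

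*Proof.* Delete the slots in which a plan occupies no cell. Cut each plan greedily into maximal stretches on which $x/2<m(t)\le2x$, where $x$ is the occupancy in the stretch's first slot.

Let $x'$ be the initial occupancy of the next stretch, with $x'=0$ at the end. There are two cases:

- If $x'\le x/2$, then $x\le2(x-x')$ and $x^2\le\frac43(x^2-x'^2)$.
- If $x'>2x$, then $x\le x'-x$ and $x^2\le\frac13(x'^2-x^2)$.

Summing over a plan of footprint $g$ and using (1) gives
$$\sum\ell x\le3T,\qquad\sum\ell x^2\le\tfrac{10}{3}g. \tag{3}$$

A *box* is a stretch together with its warm-up. If the stretch has length $\tau$ and footprint $g'$, the box lasts at most $\ell x+\tau$ slots, and $x\tau\le2g'$. Call the box *small* if $x\le k/4$, and *large* otherwise.

Whenever a processor is ready to start a large box, cut all running boxes, run the large box alone, and then warm up the interrupted boxes in parallel. Since $x>k/4$, this takes at most
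$$\tau+\ell x+\ell k/2\le(8g'+12\ell x^2)/k$$
slots. In all other slots, admit waiting small boxes as long as they fit, reserving $2x$ cells for each.

Let $V(t)$ be the sum, over all small boxes, of reservation times remaining duration. A small box initially contributes at most $4g'+2\ell x^2$. Consider a slot outside the interruptions. If some processor waits, more than $k/2$ cells are reserved, so $V$ falls by more than $k/2$. By (3), these slots and the interruptions together number at most
$$\sum_{\text{boxes}}(8g'+12\ell x^2)/k\le48G/k.$$
In every remaining slot, the processor that finishes last is running. By (3), there are at most $4T$ such slots. ∎

To prove the theorem, apply Lemma A.4 with $T=\mathrm{OPT}$, $h=k$ and $\eta=1/400$. Apply Lemma A.5 to every candidate and keep the best schedule. Its makespan is at most
$$\big(4(1+\eta)+48(1+8\eta)\big)\mathrm{OPT}<53\,\mathrm{OPT}.\qquad∎$$

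### A.4 Proof of Theorem 4.3

Assume $\varepsilon\le1/20$. It suffices to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$. The algorithms try every guess and candidate, and keep the best feasible schedule.

**Lemma A.6.** *For $\varepsilon,\gamma\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Let $\varepsilon T\le L\le T$. Suppose plans have lengths at most $3T$, largest peak $h\le\delta k$, and total footprint at most $(1-\gamma)kL$ in every interval of $L$ slots. Delay them independently and uniformly by $0,\dots,L-1$ slots.*

*The delayed plans can be executed with $k$ cells by inserting pauses of expected total length at most $\varepsilon T$. Not counting pauses, each request is served at its planned time or at most $\ell h$ slots later.*

*Proof.* The total footprint is $G\le4kT$. Let $X(t)$ be the total occupancy of the delayed plans. Then $\mathbb E X(t)\le(1-\gamma)k$ and, by independence, $\mathbb E X(t)^2\le k^2+hk\le2k^2$. Divide time into *frames* of $\ell h$ slots. Since $\ell h\le3T$ by (1), there are at most $7T/(\ell h)$ frames.

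*Probability of overflow.* Put $J=\lfloor\log_2h\rfloor$ and $\beta=\gamma\varepsilon/16$. For $0\le j\le J$, let $m_{ij}(t)$ count the integers in $[2^j,2^{j+1})$ that are at most processor $i$'s delayed occupancy. Thus $X=\sum_{i,j}m_{ij}$. If $m_{ij}$ has total rise $\nu_{ij}$, its total variation is $2\nu_{ij}$. Each rise starts a load with at least $2^j$ occupied cells, so
$$\sum_{i,j}\ell2^j\nu_{ij}\le G.$$

For each $j$, partition time into intervals of $\lceil\beta\ell2^j\rceil$ slots. Let $Z_j(t)$ be the sum over $i$ of the maximum of $m_{ij}$ on the interval containing $t$. Each maximum exceeds $m_{ij}(t)$ by at most the variation inside that interval. A given jump lands inside it with probability at most $\beta\ell2^j/L$. Hence
$$\sum_j\mathbb E Z_j(t)\le(1-\gamma)k+2\beta G/L\le(1-\gamma/2)k.$$

Set $\lambda_j=(\gamma/14)2^{(j-J)/4}$, so that $\sum_j\lambda_j<\gamma/2$. The variable $Z_j(t)$ is a sum of independent terms in $[0,2^j]$ and has mean at most $k$. Bernstein's inequality gives
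$$\Pr\big[Z_j(t)>\mathbb E Z_j(t)+\lambda_jk\big]\le\exp\!\Big(-\frac{\lambda_j^2k}{3\cdot2^j}\Big)\le\exp\!\Big(-\frac{\gamma^2\,2^{(J-j)/2}}{588\,\delta}\Big).$$
A frame meets at most $4\cdot2^{J-j}/\beta$ intervals of level $j$. Thus $X$ exceeds $k$ somewhere in a given frame with probability at most
$$\phi=\frac4\beta\sum_{i\ge0}2^i\exp\!\Big(-\frac{\gamma^2\,2^{i/2}}{588\,\delta}\Big),$$
which tends to zero with $\delta$.

*Repair.* Execute frames without overflow as planned. For an overflowing frame, cut all plans at both ends and idle with an empty cache. In a pause at its end, execute its pieces by Lemma A.5. Then warm up for the next frame, unless that frame also overflows.

The pieces have lengths at most $2\ell h$. If $t_0$ is the frame's first slot, their total footprint is at most
$$Y=\ell h\,X(t_0)+\sum_{t\in\text{frame}}X(t).$$
The pause lasts at most $9\ell h+48Y/k$ slots, and $\mathbb E Y^2\le8(\ell hk)^2$. For $\phi\le1$, Cauchy–Schwarz bounds the expected pause per frame by $145\ell h\sqrt\phi$. The expected total is at most $1015\sqrt\phi\,T$, which is at most $\varepsilon T$ for small $\delta$. ∎

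#### Proof of part (a)

Let $T=\mathrm{OPT}$.

*Case 1: $\ell\le\varepsilon^2T$.* Put $u=\lceil\varepsilon T\rceil$, $v=\lceil\varepsilon^2T\rceil$ and $L=u+2v\le3\varepsilon T$. After every $u$ slots of the optimal schedule, insert $2v$ slots.

During these slots, a processor due to occupy $x$ cells next gives up $\min\{x,\lfloor v/\ell\rfloor\}$ of those pages, including any not yet fully loaded. It waits $v$ slots and then loads them. Since $x\le T/\ell$, it gives up at least an $\varepsilon^2/2$ fraction of its cells.

The new schedule has length at most $(1+4\varepsilon)T$. Every interval of $L$ slots contains $v$ slots with occupancy at most $(1-\varepsilon^2/2)k$. Its footprint is therefore at most $(1-\varepsilon^3/6)kL$.

Apply Lemma A.4 to this schedule with $\eta=\varepsilon^4/192$. Some candidate satisfies the hypotheses of Lemma A.6 with $\gamma=\varepsilon^3/12$. Its expected makespan is at most
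$$(1+\eta)(1+4\varepsilon)T+L+\varepsilon T\le(1+9\varepsilon)T.$$

*Case 2: $\ell>\varepsilon^2T$.* Each processor makes fewer than $\varepsilon^{-2}$ loads. Stretch the optimal schedule by moving slot boundary $t$ to $\lfloor(1+\varepsilon)t\rfloor$. Each load now has at least $\ell+\lfloor\varepsilon\ell\rfloor$ slots available. It can therefore start in a slot divisible by $\lfloor\varepsilon\ell\rfloor+1$. There are at most $2/\varepsilon^3$ such *grid slots*.

Each resulting profile has at most $2/\varepsilon^2+1$ steps and rises only at grid slots. Enumerate the step lists of this form for each processor and test them by Lemma A.2. Their capacities sum to at most $k$ everywhere if they do so at the grid slots. A dynamic program over these constantly many sums finds a schedule of length at most $(1+\varepsilon)T$. ∎

#### Proof of part (b)

Take $\delta$ from Lemma A.6 with $\gamma=\varepsilon$. Set
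$$\eta=\varepsilon^2,\qquad B=\lceil4/(\varepsilon\delta^2)\rceil,\qquad q=\lceil4B/\varepsilon^2\rceil.$$
Let $R$ be a sufficiently large integer depending on these constants, and put $\zeta=\eta\varepsilon\delta^2/(12R)$.

**Rounds.** Put $F=\lceil\ell k/\varepsilon\rceil+\ell k\le2\ell k/\varepsilon$. Cut an optimal schedule after $F$ slots, and then after every $F-\ell k$ further slots. Allow $\ell k$ slots for the warm-ups at each cut. This gives a $k$-cell *reference schedule* of length $T\le(1+\varepsilon)\mathrm{OPT}$. It consists of rounds of $F$ slots, the last possibly shorter, each starting from an empty cache. A *piece* is one processor's plan in one round.

**Heavy processors.** Call a processor *heavy* if its reference footprint exceeds $\zeta kT$. If $k<2B/\varepsilon$, call every processor heavy. Since $p\le k$, the number of heavy processors is bounded by a constant in either case. Guess them and $T$.

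By Lemma A.3(i), with a sufficiently large constant number of steps, their pieces can be replaced by catalog plans that together use at most $(1+\varepsilon)k$ cells. A dynamic program over the round number and their positions finds such a schedule of length $T$. Run it in the first cache region. From now on we consider only the other processors, and may assume $k\ge2B/\varepsilon$.

**Tall pieces.** A piece is *tall* if its peak exceeds $\delta k$. By (1), its footprint is then at least $\ell\delta^2k^2/2$. Hence a round has at most $B$ tall pieces, and a processor has at most $2\zeta T/(\ell\delta^2k)$.

Pad each tall piece to length $F$ and replace it by a $q$-catalog plan. By Lemma A.3(i), its profile increases by at most $\varepsilon k/B$.

Split a round into at most $q$ intervals of at most $\lceil F/q\rceil$ slots. The *type* of a plan of length $F$ is its vector of maxima on these intervals, rounded up to multiples of $\varepsilon k/B$. There are constantly many types. Call a set of at most $B$ plans *admissible* if their types sum to at most $(1+3\varepsilon)k$ in every coordinate. An admissible set can run simultaneously in that many cells, and single plans are admissible.

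Within an interval, a profile exceeds its initial value by at most $F/(q\ell)+1\le\varepsilon k/B$. The replaced tall pieces of each reference round are therefore admissible.

**Selection.** In each processor's timeline, replace every tall piece by an empty *gap* of $3RF$ slots, labeled with its catalog plan. By the choice of $\zeta$, a processor's gaps total at most $\eta T$ slots. Apply Lemma A.3(ii) to the stretches between gaps. All activity is postponed by at most $2\eta T$ relative to the reference schedule.

Extend the dynamic program of Lemma A.4 to append either a catalog plan of peak at most $\delta k$ or a labeled gap. For each window, record the footprint outside the gaps and the number of gaps of each type that start there. The vector still has constant dimension. Consider the candidate with lengths at most $(1+2\eta)T$ whose vector equals that of the modified reference schedule. Put $L=\lceil\varepsilon T\rceil$ and delay its processors independently as in Lemma A.6.

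**Activity outside gaps.** Before the delays, the footprint in any $L$ slots is at most
$$k(L+4\eta T)+5\eta kT\le(1+9\varepsilon)kL.$$
Lemma A.6 therefore applies in a second region of $\lfloor(1+12\varepsilon)k\rfloor$ cells. Its expected pauses total at most $\varepsilon T$.

**Activity inside gaps.** If there is any gap, then $3RF\le\eta T$. Divide time, not counting pauses, into blocks of $RF$ slots. A gap starting in block $b$ contains blocks $b+1$ and $b+2$. Assign its plan to block $b+2$.

For each block, partition its plans into as few admissible sets as possible, by dynamic programming on type counts. Run these sets consecutively in a third region of at most $(1+3\varepsilon)k$ cells. If there are more than $R$ sets, insert a pause at the end of the block.

Pauses of the second and third regions stop both regions, with the third region's pause taken first if they coincide. Block $b+1$ absorbs the postponement of at most $\ell k$ slots in Lemma A.6. Thus every processor serves its requests in order.

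Fix a block. A gap is assigned to it with probability at most $RF/L$, and only if its undelayed start lies in a fixed interval of $L+RF$ slots. The type counts of these gaps are dominated by those of at most
$$(L+RF+4\eta T)/F+1\le(1+5\varepsilon)L/F$$
reference rounds. The expected type counts in the block are therefore dominated by a nonnegative combination of admissible count vectors with total weight at most $(1+5\varepsilon)R$. Rounding these weights up adds $O(1)$ sets, where the constant does not depend on $R$.

Each processor contributes at most one plan to the block, independently of the others. Each type count thus has variance at most its mean, which is at most $2RB$. Giving a separate set to every plan not covered by the rounded combination adds $O(\sqrt R)$ sets in expectation. For large $R$, the expected pause for the block is at most
$$\big(5\varepsilon R+O(\sqrt R)\big)F\le6\varepsilon RF.$$

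The delayed plans end by $(1+2\varepsilon)T\le2T$, so these pauses total at most $12\varepsilon T$ in expectation. The three regions use at most $(3+16\varepsilon)k$ cells, and the expected makespan is at most $(1+15\varepsilon)(1+\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎
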